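\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bTh}{\bm{\Theta}}

\begin{document}

\title{A Short Convergence Proof for Over-the-Air Federated Multi-Task Learning via Residual Sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To simplify the analysis of over-the-air federated multi-task learning (OA-FMTL), we give a short, self-contained proof of the loss bound of Ma, Yuan, Ding, Fan and Fang. Whenever the rate in that bound is at most one, each device transmits more than half of its coordinates. We observe that the sparsification residual is then controlled by the latest gradient alone. This removes the recursion over past gradients, and the bound follows from two uses of the Cauchy--Schwarz inequality. The theorem is false in its printed generality, as we show by explicit examples. After fixing its normalizations, and omitting the regularizers as its original proof does, we obtain it with its original constants whenever the rate is at most one and the strong convexity parameter is chosen at most half the Lipschitz constant. For all other parameter values, we prove it with a corrected rate.
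\end{abstract}

\begin{IEEEkeywords}
Federated multi-task learning, over-the-air computation, error feedback, top-$k$ sparsification.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{W}{hen} wireless devices train models together, uploading their gradients to an edge server (ES) often dominates the cost of training. A common remedy is to send only the largest gradient entries and to store the rest, called the residual, for later rounds. The authors in \cite{amiri} combined this error feedback with over-the-air computation. The authors in \cite{ma} extended the combination to several tasks sharing one channel, which gave the over-the-air federated multi-task learning (OA-FMTL) framework. Their main result, \cite[Theorem 1]{ma}, bounds the learning loss by a geometric term plus discounted communication errors.\footnote{All references to \cite{ma} concern the arXiv version of May 2022. We make no claim about the later journal version.}

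The difficulty in such a bound is that the residual depends on every past gradient. The usual treatment unrolls it into a geometric series, which is then summed under a gradient bound that is uniform over the rounds \cite{amiri,stich18,karimireddy}. The proof in \cite{ma} imports this estimate but puts the current gradient in place of the uniform bound, a step that is not valid. The authors in \cite{stich19} avoided a uniform bound, with guarantees for an iterate drawn at random according to suitable weights. The authors in \cite{berg25,berg26} found tight Lyapunov functions with the help of semidefinite programming. Their multi-device theorem for classical error feedback assumes an error-free channel and strongly convex local losses with a common minimizer, so it does not yield the OA-FMTL bound.

These analyses use only the fact that sparsification is contractive. In this paper, we use the fact that the residual is \emph{sparse}: it vanishes on the coordinates just transmitted. If these are at least half of all coordinates, the next residual is bounded by the next gradient, however large the old residual was (Lemma~\ref{lem:res}). No unrolling, geometric series or weighting of rounds is then needed, and a single inequality gives the bound on every sample path. The remaining ingredients are known. The virtual iterate comes from \cite{mania,stich18,karimireddy}, potentials that add the squared residual to an error measured at this iterate appear in \cite{berg25,berg26}, and the inexact descent inequality is that of \cite{friedlander}.

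We do not prove \cite[Theorem 1]{ma} word for word, because that statement is false. Our version differs in two ways. First, we make explicit three conventions on which the proof in \cite{ma} relies. They concern the regularizers, the scale of the uplink errors, and the scale of the sample losses. Second, we keep the original rate under two conditions on the parameters, and we correct it otherwise. Examples show that none of these conventions or conditions can simply be dropped.

Section~\ref{sec:model} recalls the system. Section~\ref{sec:analysis} bounds the residual and states the convergence results, whose proofs are in the appendices. Section~\ref{sec:ex} contains the counterexamples, and Section~\ref{sec:con} concludes.

\emph{Notations}: We write $\|\cdot\|$ for the Euclidean norm and $[k]$ for $\{1,\dots,k\}$. By the Cauchy--Schwarz inequality we mean $\|\sum_i\bm{z}_i\|^2\le\sum_i w_i\|\bm{z}_i\|^2$ for positive weights with $\sum_i1/w_i=1$.

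\section{System Model}\label{sec:model}

\subsection{Federated Multi-Task Learning}
There are $N$ tasks and $M$ devices. Task $n$ has parameter $\bth_n\in\mathbb{R}^d$ and loss $\cL_n=\sum_{m}\cL_{nm}$, where the differentiable function $\cL_{nm}$ is held by device $m$. For $\bTh=[\bth_1,\dots,\bth_N]$, the total loss is $\cL(\bTh)=\sum_n\cL_n(\bth_n)$, and $\bTh^\star$ denotes its minimizer.

\subsection{Operations at Devices}
In round $t$, device $m$ computes $\bm{g}_{nm}^{(t)}=\nabla\cL_{nm}(\bth_n^{(t)})$. Starting from the residual $\bm{\Delta}_{nm}^{(1)}=\bm{0}$, it forms
\begin{subequations}\label{eq:dev}
\begin{align}
\bm{g}_{nm}^{\mathrm{sp}(t)}&=\operatorname{sp}\big(\bm{g}_{nm}^{(t)}+\bm{\Delta}_{nm}^{(t)},k_n\big),\\
\bm{\Delta}_{nm}^{(t+1)}&=\bm{g}_{nm}^{(t)}+\bm{\Delta}_{nm}^{(t)}-\bm{g}_{nm}^{\mathrm{sp}(t)}.
\end{align}
\end{subequations}
Here $\operatorname{sp}(\cdot,k_n)$ keeps $k_n\in[d]$ entries of largest magnitude, with ties broken arbitrarily. The device writes $\bm{g}_{nm}^{\mathrm{sp}(t)}=v_{nm}^{(t)}\bm{u}_{nm}^{(t)}$ with $v_{nm}^{(t)}=\|\bm{g}_{nm}^{\mathrm{sp}(t)}\|/\sqrt d$, taking $\bm{u}_{nm}^{(t)}=\bm{0}$ if $v_{nm}^{(t)}=0$. It then transmits a randomly signed and compressed version of $\bm{u}_{nm}^{(t)}$.

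\subsection{Operations at ES}
The ES runs the M-Turbo-CS detector of \cite{ma}, removes the random signs, and rescales. The result is an estimate $\check{\bm{g}}_n^{(t)}$ of $\sum_mc_{nm}^{(t)}\bm{u}_{nm}^{(t)}$. The effective gain
\[
c_{nm}^{(t)}=\zeta_n^{(t)}\sqrt{\gamma_n^{(t)}}\,|h_m^{(t)}\alpha_m^{(t)}|
\]
combines the receive scaling $\zeta_n^{(t)}$, the power share $\gamma_n^{(t)}$, the channel gain $h_m^{(t)}$ and the transmit coefficient $\alpha_m^{(t)}$. The model update is
\begin{equation}\label{eq:upd}
\bth_n^{(t+1)}=\bth_n^{(t)}-\eta\,\check{\bm{g}}_n^{(t)}.
\end{equation}
This is the update analyzed in \cite[Lemma 1]{ma}. It is \cite[(20)]{ma} with the regularization weights $\kappa_1,\kappa_2$ set to zero.

\section{Performance Analysis}\label{sec:analysis}

\subsection{Communication Error Analysis}
We begin with the observation behind the simplification.

\begin{lemma}\label{lem:res}
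If $k_n\ge d/2$, then for all $m$ and $t$,
\begin{equation}
\|\bm{\Delta}_{nm}^{(t+1)}\|^2\le\frac{d-k_n}{k_n}\,\|\bm{g}_{nm}^{(t)}\|^2 .
\end{equation}
\end{lemma}
\begin{proof}
The vector $\bm{\Delta}_{nm}^{(t)}$ vanishes on some $k_n$ coordinates, and there $\bm{g}_{nm}^{(t)}+\bm{\Delta}_{nm}^{(t)}$ agrees with $\bm{g}_{nm}^{(t)}$. The $d-k_n$ smallest of these $k_n$ squared entries sum to at most $\frac{d-k_n}{k_n}\|\bm{g}_{nm}^{(t)}\|^2$. The sum of the $d-k_n$ smallest of all $d$ squared entries is no larger, and it equals $\|\bm{\Delta}_{nm}^{(t+1)}\|^2$.
\end{proof}

This is the standard averaging argument for top-$k$ sparsification \cite[Lemma A.1]{stich18}, applied only to the coordinates that were just cleared. We are not aware of an earlier use of this restriction.

We turn to the uplink, and suppress the round index for the moment. As in \cite{ma}, the misalignment and estimation errors are
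\[
\bm{e}_{n,2}=\sum_m(v_{nm}-c_{nm})\bm{u}_{nm},\quad
\bm{e}_{n,3}=\sum_mc_{nm}\bm{u}_{nm}-\check{\bm{g}}_n,
\]
so that
\begin{equation}\label{eq:split}
\check{\bm{g}}_n=\sum_m\bm{g}_{nm}^{\mathrm{sp}}-\bm{e}_{n,2}-\bm{e}_{n,3}.
\end{equation}
Let $v_n^\star$ be the normalized mean-squared error of the detector, meaning that $\|\bm{e}_{n,3}\|^2$ has mean $d\,v_n^\star\sum_mc_{nm}^2$ given the gains. In \cite{ma}, this quantity is identified with a fixed point of state evolution. How it is computed plays no role here. Define
\begin{align}
E_n&=\|\bm{e}_{n,2}\|^2+\|\bm{e}_{n,3}\|^2,\\
\Psi_n&=\sum_m(v_{nm}-c_{nm})^2+v_n^\star\sum_mc_{nm}^2,
\end{align}
where $\Psi_n$ is the function of the same name in \cite{ma}. Fix a constant $\nu$ such that, for every task and round,
\begin{equation}\label{eq:nu}
\E[E_n]\le\nu\,\E[\Psi_n].
\end{equation}
Since $\|\bm{u}_{nm}\|^2\le d$, the Cauchy--Schwarz inequality always permits $\nu=Md$. If the cross terms in $\|\bm{e}_{n,2}\|^2$ have zero mean, then $\nu=d$ suffices. If, in addition, the $\bm{u}_{nm}$ are rescaled to unit norm, which multiplies $v_{nm}$ and $c_{nm}$ by $\sqrt d$, then $\nu=1$. The last value is the one used in \cite[(37), (58)]{ma}. Our results cover all three cases.

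\subsection{Convergence Analysis}
We assume the following for every task $n$ and all $\bm{x},\bm{y}\in\mathbb{R}^d$.

\begin{assumption}\label{as:sc}
For some $\Omega_n>0$, we have $\cL_n(\bm{x})\ge\cL_n(\bm{y})+\nabla\cL_n(\bm{y})^T(\bm{x}-\bm{y})+\frac{\Omega_n}{2}\|\bm{x}-\bm{y}\|^2$.
\end{assumption}
\begin{assumption}\label{as:lip}
We have $\|\nabla\cL_n(\bm{x})-\nabla\cL_n(\bm{y})\|\le L_n\|\bm{x}-\bm{y}\|$ with $L_n=1/\eta$.
\end{assumption}
\begin{assumption}\label{as:gr}
For some $\beta_{n,1}\ge0$ and $\beta_{n,2}>0$,
\[
\Big(\sum_m\|\nabla\cL_{nm}(\bm{x})\|\Big)^2\le\beta_{n,1}+\beta_{n,2}\|\nabla\cL_n(\bm{x})\|^2 .
\]
\end{assumption}

The first two assumptions are those of \cite{ma}, and they imply $\Omega_n\le L_n$. Second derivatives are not needed. In \cite[Assumption 4]{ma}, the right-hand side above bounds the squared gradient of each sample loss. By the triangle inequality, this implies Assumption~\ref{as:gr} with the same constants when $\cL_n$ is the average of its $K_n$ sample losses, as in \cite{friedlander}. When $\cL_n$ is their sum, as printed in \cite{ma}, both constants must be multiplied by $K_n^2$.

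We use two classical inequalities \cite{friedlander}, written for the scaled gap $F_n=2L_n(\cL_n-\min\cL_n)$.

\begin{lemma}\label{lem:cl}
Under Assumptions~\ref{as:sc} and \ref{as:lip}, let $\bm{y},\bm{e}\in\mathbb{R}^d$ and $\bm{p}=\nabla\cL_n(\bm{y})$. Then
\begin{align}
F_n\big(\bm{y}-\eta(\bm{p}-\bm{e})\big)&\le F_n(\bm{y})-\|\bm{p}\|^2+\|\bm{e}\|^2,\label{eq:desc}\\
\|\bm{p}\|^2&\ge(\Omega_n/L_n)F_n(\bm{y}).\label{eq:pl}
\end{align}
\end{lemma}
\begin{proof}
Integrating Assumption~\ref{as:lip} along a segment gives $\cL_n(\bm{y}+\bm{z})\le\cL_n(\bm{y})+\bm{p}^T\bm{z}+\frac{L_n}{2}\|\bm{z}\|^2$. Taking $\bm{z}=\eta(\bm{e}-\bm{p})$ yields (\ref{eq:desc}). Minimizing both sides of Assumption~\ref{as:sc} over $\bm{x}$ yields (\ref{eq:pl}).
\end{proof}

To state the main result, put
\[
r_n=\sqrt{\frac{d-k_n}{d}},\qquad\rho_n=\frac{2r_n}{1-r_n},\qquad b_n=3\beta_{n,2}\rho_n^2,
\]
and
\begin{subequations}
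\begin{align}
\Upsilon_n&=1-\frac{\Omega_n}{L_n}(1-b_n),\qquad\Upsilon=\max_n\Upsilon_n,\\
C_n^{(t)}&=\frac{3}{2L_n}\Big(\beta_{n,1}\rho_n^2+\nu\,\E[\Psi_n^{(t)}]\Big).
\end{align}
\end{subequations}
With $\nu=1$, these are the constants of \cite[Theorem 1]{ma}, where $\Psi_n^{(t)}$ is treated as deterministic.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:sc}--\ref{as:gr} hold with $\Upsilon\le1$. Suppose that $\Omega_n\le L_n/2$ for all $n$, or that $\Upsilon\ge3/4$. Then, for every $t\ge1$,
\begin{align}\label{eq:main}
\E[\cL(\bTh^{(t+1)})-\cL(\bTh^\star)]\le{}&\Upsilon^t\,\E[\cL(\bTh^{(1)})-\cL(\bTh^\star)]\nonumber\\
&+\sum_{t'=1}^t\Upsilon^{t-t'}\sum_{n=1}^NC_n^{(t')}.
\end{align}
\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

The left-hand side printed in \cite{ma} is the increment $\E[\cL(\bTh^{(t+1)})-\cL(\bTh^{(t)})]$, while the discussion there concerns the optimality gap. The increment is at most the gap, so (\ref{eq:main}) covers both readings.

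The condition $\Upsilon\le1$ includes every case in which \cite{ma} asserts convergence. The condition $\Omega_n\le L_n/2$ excludes no loss function, since Assumption~\ref{as:sc} remains true with $\min\{\Omega_n,L_n/2\}$ in place of $\Omega_n$.

\begin{coro}
Under the hypotheses of Theorem~\ref{thm:main}, suppose that $\Upsilon<1$ and that the initial loss has finite mean. Then
\[
\limsup_{t\to\infty}\E[\cL(\bTh^{(t)})-\cL(\bTh^\star)]\le\frac{\sup_t\sum_nC_n^{(t)}}{1-\Upsilon}.
\]
\end{coro}
\begin{proof}
In (\ref{eq:main}), use $\Upsilon^t\to0$ and $\sum_{j\ge0}\Upsilon^j=1/(1-\Upsilon)$.
\end{proof}

Thus $\sum_n\Psi_n^{(t)}$, the objective of the power allocation in \cite{ma}, is still the only term of the bound that depends on the transceiver. For completeness, we also treat the parameters that Theorem~\ref{thm:main} leaves out.

\begin{prop}\label{prop:all}
Under Assumptions~\ref{as:sc}--\ref{as:gr} alone, (\ref{eq:main}) holds with $\Upsilon$ replaced by $\max_n\max\{\Upsilon_n,\ \tfrac12+\tfrac13b_n,\ b_n\}$.
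\end{prop}
\begin{proof}
The proof is given in Appendix~\ref{app:all}.
\end{proof}

We do not claim that this rate, or the thresholds $1/2$ and $3/4$ in Theorem~\ref{thm:main}, are optimal.

\section{Numerical Examples}\label{sec:ex}

\subsection{Settings}
The following examples can be checked by hand. Each has one task and one device, whose indices we drop, with $\cL(\bth)=\frac12\|\bth\|^2$ and $\eta=L=1$. The uplink is noiseless and uncompressed, so that reconstruction is exact and $v^\star=0$. Unless stated otherwise, there is one sample, $\beta_1=0$, $\beta_2=1$ and $c^{(t)}=v^{(t)}$. Then all assumptions of \cite{ma} hold, and $C^{(t)}=0$.

\subsection{The Conditions on the Parameters}
\emph{Failure for $\Omega>L/2$ and small $\Upsilon$.} Take $\Omega=1$, $d=2500$ and $k=2499$, so that $\rho=2/49$ and $\Upsilon=12/2401$. Let $\bth^{(1)}=(1,2,\dots,2)$ and $\bm{i}=(1,0,\dots,0)$. Round 1 gives $\bth^{(2)}=\bm{\Delta}^{(2)}=\bm{i}$. Round 2 transmits $2\bm{i}$, so $\bth^{(3)}=-\bm{i}$. The gap is $1/2$, whereas the bound is
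\[
\Upsilon^2\cL(\bth^{(1)})<(12/2401)^2\cdot5000<1/8 .
\]
The faulty step is \cite[(56)]{ma}. It bounds the squared sparsification error in round 2 by $4/2401$, but the true value is $1$.

To refute the increment form as well, set $c^{(2)}=\frac54v^{(2)}$. Then $\bth^{(3)}=-\frac32\bm{i}$, and the increment is $5/8$. Since $\Psi^{(2)}=1/(4d)$, the bound is below $1/8+3/8$ for both $\nu=1$ and $\nu=d$.

\emph{Failure for $\Upsilon>1$.} Take $d=4$, $k=1$ and $\Omega=10^{-4}$, so that $\rho<13$ and $\Upsilon<1.06$. With ties broken toward the lowest index, the iterates are
\begin{gather*}
(1,1,1,1),\quad(0,1,1,1),\quad(0,-1,1,1),\\
(0,-1,-2,1),\quad(0,-1,-2,-3).
\end{gather*}
At $t=4$, the gap is $7$ and the increment is $4$, whereas the bound is $2\Upsilon^4<3$.

\subsection{The Conventions}
\begin{itemize}
\item \emph{Sample losses.} In the last example, write $\cL$ as a sum of $100$ equal sample losses and take $\Omega=1/2$. The sample-wise constant $\beta_2=10^{-4}$, used without the factor $K^2$, gives $\Upsilon<1$. The iterates are unchanged, so the bound fails.
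\item \emph{Uplink errors.} Take $k=d=10$, $\Omega=1/2$, $\|\bth^{(1)}\|=1$ and $c^{(1)}=3v^{(1)}$. Then $\bth^{(2)}=-2\bth^{(1)}$, and the increment is $3/2$. Using $\nu=1$ without rescaling $\bm{u}$ would give the bound $1/4+3/5$.
\item \emph{Regularizers.} Translate the loss so that $\bth^\star\ne\bm{0}$, and take $k=d$ and $\bth^{(1)}=\bth^\star$. The bound is zero, but an added term $-\eta\kappa_1\bth^{(1)}$ in (\ref{eq:upd}), with $\kappa_1>0$, increases the loss.
\end{itemize}

\section{Conclusions}\label{sec:con}
We showed that the residual of top-$k$ error feedback is bounded by the latest gradient when $k\ge d/2$. This gave a short proof of the OA-FMTL loss bound, valid for arbitrary uplink errors. We also showed that the printed statement of the bound needs corrections, and supplied a valid rate for every choice of the parameters.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
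Fix a task $n$. We drop its index, except in $\Upsilon_n$ and $\cL_n$, and write the round as a subscript.

Since $\Upsilon_n\le1$, we have $b\le1$. Since $\|\nabla\cL_n\|$ is unbounded by Assumption~\ref{as:sc} and is at most $\sum_m\|\nabla\cL_{nm}\|$, Assumption~\ref{as:gr} forces $\beta_2\ge1$. Hence $12r^2\le b\le1$, so $k\ge11d/12$. Lemma~\ref{lem:res} therefore applies, with $(d-k)/k=r^2/(1-r^2)\le\rho^2/4$.

Define the total residual, the virtual iterate and the potential by
\[
\bm{D}_t=\sum_m\bm{\Delta}_{nm}^{(t)},\qquad\bm{y}_t=\bth_t-\eta\bm{D}_t,
\]
\[
V_t=F(\bm{y}_t)+9\|\bm{D}_t\|^2 .
\]
Put $\bm{p}=\nabla\cL_n(\bm{y}_t)$ and write $\nabla\cL_n(\bth_t)=\bm{p}-\bm{\delta}$. Assumption~\ref{as:lip} gives $\|\bm{\delta}\|\le\|\bm{D}_t\|$. By Lemma~\ref{lem:res}, Assumption~\ref{as:gr}, and Cauchy--Schwarz with weights $(\frac43,4)$,
\begin{align}
9\|\bm{D}_{t+1}\|^2&\le\tfrac94\rho^2\big(\beta_1+\beta_2\|\bm{p}-\bm{\delta}\|^2\big)\nonumber\\
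&\le3\rho^2\beta_1+b\|\bm{p}\|^2+3b\|\bm{D}_t\|^2.\label{eq:D}
\end{align}

From (\ref{eq:dev}), (\ref{eq:upd}) and (\ref{eq:split}),
\begin{align*}
\bm{y}_{t+1}&=\bm{y}_t-\eta(\bm{p}-\bm{\delta}-\bm{e}_2-\bm{e}_3),\\
\bth_{t+1}&=\bm{y}_t-\eta(\bm{p}-\bm{\delta}-\bm{e}_2-\bm{e}_3-\bm{D}_{t+1}).
\end{align*}
Apply (\ref{eq:desc}) to both lines. Split the error by Cauchy--Schwarz with weights $(\frac92,3,3,9)$, the fourth vector being $\bm{0}$ in the first line. Using (\ref{eq:D}) and then (\ref{eq:pl}), we obtain
\begin{align}
&\max\{V_{t+1},F(\bth_{t+1})\}\nonumber\\
&\le F(\bm{y}_t)-\|\bm{p}\|^2+\tfrac92\|\bm{D}_t\|^2+3E_t+9\|\bm{D}_{t+1}\|^2\nonumber\\
&\le\Upsilon_nF(\bm{y}_t)+\big(\tfrac12+\tfrac b3\big)\,9\|\bm{D}_t\|^2+3(\rho^2\beta_1+E_t)\nonumber\\
&\le qV_t+3(\rho^2\beta_1+E_t)
\end{align}
for any $q\ge\max\{\Upsilon_n,\frac12+\frac b3\}$. As $V_1=F(\bth_1)$, induction gives, on every sample path,
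\begin{equation}\label{eq:path}
F(\bth_{t+1})\le q^tF(\bth_1)+3\sum_{t'=1}^tq^{t-t'}(\rho^2\beta_1+E_{t'}).
\end{equation}

The choice $q=\Upsilon$ is allowed. Indeed, if $\Omega\le L/2$, then $\Upsilon_n\ge\frac12+\frac b2$. If $\Upsilon\ge\frac34$, then $b\le\Upsilon_n\le\Upsilon$ gives $\frac12+\frac b3\le\Upsilon$. Dividing (\ref{eq:path}) by $2L$, taking expectations with (\ref{eq:nu}), and summing over the tasks yields (\ref{eq:main}).\hfill$\square$

\section{Proof of Proposition~\ref{prop:all}}\label{app:all}
Let $q$ be the rate in the proposition. It suffices to prove (\ref{eq:path}) for each task. Appendix~\ref{app:main} does so when $b\le1$, so let $b>1$.

Put $a_t=\sum_m\|\bm{\Delta}_{nm}^{(t)}\|$, $G_t=\sum_m\|\bm{g}_{nm}^{(t)}\|$ and $s_t=a_t+a_{t+1}$. The $d-k$ smallest squared entries of a vector carry at most a fraction $r^2$ of its squared norm. Hence $a_{t+1}\le r(a_t+G_t)$, which rearranges to $\rho G_t\ge s_t+(1+\rho)(a_{t+1}-a_t)$. Consequently,
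\begin{equation}\label{eq:s}
\rho^2G_t^2\ge2\rho G_ts_t-s_t^2\ge s_t^2+2(1+\rho)(a_{t+1}^2-a_t^2).
\end{equation}
Apply (\ref{eq:desc}) at $\bth_t$ with $\bm{e}=(\bm{D}_{t+1}-\bm{D}_t)+\bm{e}_2+\bm{e}_3$, for which $\|\bm{e}\|^2\le3s_t^2+3E_t$. By (\ref{eq:s}) and Assumption~\ref{as:gr}, the quantity $W_t=F(\bth_t)+6(1+\rho)a_t^2$ satisfies
\[
W_{t+1}\le W_t+(b-1)\|\nabla\cL_n(\bth_t)\|^2+3(\rho^2\beta_1+E_t).
\]
Taking $\bm{e}=\bm{0}$ in (\ref{eq:desc}) shows that $\|\nabla\cL_n(\bth_t)\|^2\le F(\bth_t)\le W_t$. Since $q\ge b$, we get $W_{t+1}\le qW_t+3(\rho^2\beta_1+E_t)$. Induction from $W_1=F(\bth_1)$ gives (\ref{eq:path}).\hfill$\square$

\end{document}
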